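\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\allowdisplaybreaks

\title{Pure and Mixed Leader-Follower Equilibria\\ in a Mean Field Advertising Duopoly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the static game of Carmona and Dayan{\i}kl{\i}, in which two companies advertise to a population of consumers. For the baseline parameters of their paper, they state that a unique Multi-Leader-Follower Nash Equilibrium (MLF-NE) exists at every advertising cost $c>0$. We show that, for these parameters, a pure MLF-NE exists if and only if $c\ge c^*$, where $c^*\in(1/25,2/9)$ depends only on the mean initial preference. When it exists, it is unique even among mixed strategies. For all parameter values, we prove that there is a unique Nash Equilibrium and that mixed MLF-NE exist. As $c\to0$, every family of mixed MLF-NE converges, after rescaling, to the same pair of Pareto laws. If the companies are equally effective, their typical, mean and largest advertising levels are of order $c^{-1/4}$, $c^{-1/2}$ and $c^{-3/4}$, with explicit constants.
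\end{abstract}

\noindent\textbf{Keywords.} Mean field games; Stackelberg equilibrium; duopoly; mixed strategies.

\noindent\textbf{AMS subject classifications.} 91A16, 91A65, 91A80.

\section{Problem Statement and Literature Review}

In this paper, we ask how two competing companies advertise when they anticipate the reaction of consumers. We use the one-shot model of Carmona and Dayan{\i}kl{\i} \cite{CD}. The companies are \emph{major players}, who value gains in market share and relative visibility and pay a quadratic cost with coefficient $c$. The consumers are \emph{minor players}, who divide their purchases between the two products.

Mean field games originate with Lasry and Lions \cite{LL} and Huang, Malham\'e and Caines \cite{HMC}. Salhab, Malham\'e and Le Ny \cite{SML} apply them to a market with one advertiser. For two advertisers, \cite{CD} distinguishes the Nash Equilibrium (NE), in which companies take the consumers' choices as given, from the Multi-Leader-Follower Nash Equilibrium (MLF-NE), in which they anticipate those choices. After fixing baseline parameter values, that paper states existence and uniqueness of both for all $c>0$ (Theorems 4.3 and 4.6 of the arXiv version). Later work on several leaders includes the master equation of Vasal \cite{V} and the graphon model of Liu and Dayan{\i}kl{\i} \cite{LD}, who leave existence and uniqueness for their two leaders open. We know of no later analysis of the equilibria of the model in \cite{CD}.

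The statement on the MLF-NE needs a correction. Its proof checks convexity of a company's cost while holding fixed the fractions of consumers who buy only one product. These fractions change under large deviations, and when advertising is cheap, a deviation that captures the whole market is profitable. Creane \cite{Cr} found a comparable difficulty in the advertising model of Grossman and Shapiro.

We correct the statement, strengthen its uniqueness claim, and describe the equilibria that replace the pure one.
\begin{enumerate}
\item For the baseline parameters and any initial preference distribution, a pure MLF-NE exists exactly when $c\ge c^*$. In that case there is no other equilibrium, pure or mixed (Theorem~\ref{thm:threshold}).
\item For all parameter values, mixed MLF-NE exist. As $c\to0$, we find the limiting laws, support endpoints, means and costs of all of them (Theorem~\ref{thm:small}). No symmetry of the equilibrium is assumed.
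\end{enumerate}
We also extend existence and uniqueness of the NE to all parameter values (Theorem~\ref{thm:ne}). All results hold for the mean field game and for any number $N\ge2$ of consumers.

The small cost regime is related to contest theory. Baye, Kovenock and de Vries \cite{BKV} obtain symmetric equilibria of contests with rank-order spillovers from the players' indifference condition. Betto and Thomas \cite{BT} treat asymmetric all-pay auctions with spillovers. Ewerhart \cite{Ew} compares all equilibria of a contest with little noise to that of the all-pay auction. We borrow the indifference equation and the comparison with a noiseless contest. Here the equation holds only approximately, and its coefficients and the scale of its solution depend on the unknown equilibrium.

Sections~\ref{sec:N} and~\ref{sec:mf} present the finite and mean field models. Section~\ref{sec:main} contains the main results and their proofs. Section~\ref{sec:num} gives numerical examples, and Section~\ref{sec:comp} compares the two equilibrium notions.

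\section{N-Player Model}\label{sec:N}

\subsection{Minor Players}

The consumers have independent, privately known initial preferences with law $\mu_0$ on $[0,1]$ and mean $\bar\xi$. Given advertising levels $u_1,u_2\ge0$, a consumer with initial preference $\xi$ chooses the share $q=q(\xi)\in[0,1]$ of Product 1 to minimize the expectation of
\begin{equation}\label{eq:minor}
\frac\beta2(q-\xi)^2+\frac\eta2(q-\bar q)^2-(\alpha+u_1)q-(\alpha+u_2)(1-q)
+\frac{q^2+(1-q)^2-2\gamma q(1-q)}2 .
\end{equation}
Here $\bar q$ is the average choice of the other consumers, $\beta,\eta>0$, $\alpha\ge0$ and $\gamma\in[0,1]$.

\subsection{Major Players}

Throughout, $\{i,j\}=\{1,2\}$. If Product $i$ has expected market share $m_i$, with $m_1+m_2=1$, the expected cost of company $i$ is
\begin{equation}\label{eq:major}
\rho_ju_jm_i-\rho_iu_i(1-m_i)-\frac{u_i+\epsilon}{u_j+\epsilon}+\frac c2u_i^2,
\qquad \rho_1,\rho_2,\epsilon,c>0.
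\end{equation}
The \emph{baseline parameters}, for which the theorems of \cite{CD} are stated, are
\[
\beta=\eta=\rho_1=\rho_2=\epsilon=1,\qquad\gamma=0.
\]

\subsection{Equilibrium Notions}

\begin{definition}
An NE consists of two advertising levels and the consumers' feedback functions, each optimal when all the others are held fixed.
\end{definition}

\begin{definition}
Let $J_i(x,y)$ be the cost of company $i$ when it plays $x$, its rival plays $y$, and the consumers play their equilibrium for these levels, which is unique by Proposition~\ref{prop:M}. A mixed MLF-NE is a pair of independent, nonnegative, square integrable random variables $(U_1,U_2)$, identified with their laws, such that
\[
\E J_i(U_i,U_j)\le\E J_i(x,U_j)\qquad\text{for all }x\ge0,\ i=1,2.
\]
It is pure if both variables are constant.
\end{definition}

Thus consumers respond to the advertising that is realized. The pure MLF-NE is the notion used in \cite{CD}.

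\section{Mean Field Game Formulation}\label{sec:mf}

In the mean field game, $\bar q$ in \eqref{eq:minor} is replaced by a number $m$, and equilibrium requires $m=\E q(\xi)$. The companies face the same market response in both formulations.

\begin{proposition}\label{prop:M}
Let $d=u_1-u_2$ and $D=\beta+1+\gamma$. The consumers have a unique equilibrium, with the same feedback for every $N\ge2$ and in the mean field game. Its mean $M(d)$ is Lipschitz and nondecreasing, equals $0$ for $d\le-D$, and equals $1$ for $d\ge D$. It is convex on $(-\infty,1+\gamma]$ and concave on $[-1-\gamma,\infty)$, and
\[
M(d)=\frac{\beta\bar\xi+1+\gamma+d}{\beta+2+2\gamma}\qquad\text{for }|d|\le1+\gamma .
\]
\end{proposition}

\begin{proof}
By independence, a consumer's best response depends on the others only through $m=\E\bar q$. It is the projection on $[0,1]$ of
\[
\frac{\beta\xi+\eta m+d+1+\gamma}{\beta+\eta+2+2\gamma}.
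\]
Its mean $f(m,d)$ is nondecreasing in both variables, Lipschitz in $d$, and a contraction in $m$. Let $M(d)$ be the fixed point. The best response map on vectors of $N$ means is a contraction for the maximum norm, so its only fixed point is $(M(d),\dots,M(d))$.

The stated values of $M$ follow by substitution. For $d\ge-1-\gamma$ the lower constraint is inactive, so $f$ is jointly concave. The fixed point iterates started at $0$ are then concave in $d$, and so is their limit. For $d\le1+\gamma$ the upper constraint is inactive, which gives convexity in the same way.
\end{proof}

Put $M_1=M$ and $M_2(d)=1-M(-d)$, which is the response for initial preferences $1-\xi$. Then
\[
J_i(x,y)=L_i(x,y)-\frac{x+\epsilon}{y+\epsilon}+\frac c2x^2,\qquad
L_i(x,y)=(\rho_ix+\rho_jy)M_i(x-y)-\rho_ix .
\]
We have $L_1(x,y)=-L_2(y,x)$ and
\begin{equation}\label{eq:L}
-\rho_ix\le L_i(x,y)\le\rho_jy,
\end{equation}
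with equality on the left if $x\le y-D$ and on the right if $x\ge y+D$.

For a mixed MLF-NE, let $K_i$ be the support of $U_i$, and set
\[
a_i=\E\frac1{U_j+\epsilon},\qquad
\Phi_i(x)=\E L_i(x,U_j)-a_ix+\frac c2x^2,\qquad v_i=\min_{x\ge0}\Phi_i(x).
\]
By continuity, $\Phi_i=v_i$ on $K_i$. The equilibrium cost of company $i$ is $v_i-\epsilon a_i$.

\begin{proposition}\label{prop:exist}
For all parameter values a mixed MLF-NE exists, and every mixed MLF-NE has compact supports.
\end{proposition}

\begin{proof}
The function $L_i(x,y)+\rho_ix$ is nondecreasing in $x$. Hence, for every $y$, $J_i(\cdot,y)$ is strictly increasing beyond $\bar x=(\rho_1+\rho_2+1/\epsilon)/c$. The equilibria are therefore those of the game restricted to $[0,\bar x]^2$. A two-player game with compact metric action spaces and continuous costs has a mixed equilibrium \cite{Gl}.
\end{proof}

\section{Main Theoretical Results}\label{sec:main}

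\subsection{Nash Equilibrium for General Parameters}

We first solve the companies' game at a fixed market share and then impose consistency. The following system appears under both equilibrium notions.

\begin{lemma}\label{lem:alg}
For $\kappa,P_1,P_2>0$, the system $\kappa A=P_1+1/B$, $\kappa B=P_2+1/A$ has exactly one positive solution:
\[
(A,B)=\tau(P_1,P_2),\qquad \tau=\frac{1+\sqrt{1+4\kappa/(P_1P_2)}}{2\kappa}.
\]
Moreover, $A$ increases with $P_1$ and decreases with $P_2$, and symmetrically for $B$.
\end{lemma}

\begin{proof}
The system reads $\kappa AB-1=P_1B=P_2A$. Hence $(A,B)=\tau(P_1,P_2)$ with $\kappa\tau^2-\tau=1/(P_1P_2)$. Monotonicity follows from $2\kappa A=P_1+\sqrt{P_1^2+4\kappa P_1/P_2}$.
\end{proof}

\begin{theorem}\label{thm:ne}
For all parameter values there is exactly one NE.
\end{theorem}

\begin{proof}
Fix $m_1=m$. The costs \eqref{eq:major} are strictly convex and have positive minimizers. The first order conditions are the system of Lemma~\ref{lem:alg} for $(A,B)=(u_1+\epsilon,u_2+\epsilon)$, with
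\begin{equation}\label{eq:ne}
\kappa=c,\qquad P_1=\rho_1(1-m)+c\epsilon,\qquad P_2=\rho_2m+c\epsilon .
\end{equation}
Since $\tau>1/c$, the solution has $u_1,u_2>0$. The difference $d(m)=u_1-u_2$ is continuous and decreasing. So $m-M(d(m))$ is continuous, strictly increasing, nonpositive at $0$ and nonnegative at $1$. It has exactly one zero.
\end{proof}

\subsection{Multi-Leader-Follower Nash Equilibrium for the Baseline Parameters}

This subsection uses the baseline parameters, so $D=2$. The argument has three stages.
\begin{enumerate}
\item We show that there is only one candidate for a pure equilibrium.
\item We find the costs $c$ at which the candidate survives all deviations.
\item At those costs, we exclude every other mixed equilibrium.
\end{enumerate}
Set
\[
\kappa=c+\tfrac23,\qquad b_1=\tfrac{2-\bar\xi}3,\qquad b_2=\tfrac{1+\bar\xi}3,\qquad Q_i(d)=b_j+\tfrac d3-M_i(d).
\]
By Proposition~\ref{prop:M}, $Q_i$ vanishes on $[-1,1]$, is concave on $(-\infty,1]$ and is convex on $[-1,\infty)$. In particular, it is nondecreasing. We have
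\begin{equation}\label{eq:JQ}
J_i(x,y)=\frac\kappa2x^2-b_ix+b_jy-\frac{y^2}3-\frac{x+1}{y+1}-(x+y)Q_i(x-y).
\end{equation}
We write $\partial^\pm$ for one-sided derivatives in the first variable. They exist and are locally bounded, so they commute with the expectations below.

\begin{lemma}\label{lem:der}
For all $x,y\ge0$,
\begin{equation}\label{eq:der}
\partial^+J_i(x,y)\le\kappa x-b_i-\frac1{1+y}.
\end{equation}
In any mixed MLF-NE, every $z\in K_i$ satisfies
\begin{equation}\label{eq:supp}
(b_i+a_i)/\kappa\le z\le\max\{1,a_1/c,a_2/c\}.
\end{equation}
\end{lemma}

\begin{proof}
With $d=x-y$, inequality \eqref{eq:der} says that $Q_i(d)+(x+y)\partial^+Q_i(d)\ge0$. This is clear for $d\ge0$. For $d<0$, concavity gives $Q_i(d)\ge d\,\partial^+Q_i(d)$, so the expression is at least $2x\,\partial^+Q_i(d)\ge0$. The lower bound in \eqref{eq:supp} now follows from $\partial^+\Phi_i(z)\ge0$.

Suppose that $z=\max(K_1\cup K_2)>1$ and $z\in K_i$. For $y\le z$ and $d=z-y$,
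\[
\partial^-L_i(z,y)=(z+y)\partial^-M_i(d)-(1-M_i(d))\ge0 .
\]
Indeed, $M_i(d)=1$ if $d\ge2$. Otherwise concavity gives $1-M_i(d)\le(2-d)\partial^-M_i(d)$, and $2-d\le z+y$. Hence $0\ge\partial^-\Phi_i(z)\ge cz-a_i$.
\end{proof}

\begin{proposition}\label{prop:cand}
A pure MLF-NE must equal the unique positive solution $(x^*,y^*)$ of
\begin{equation}\label{eq:cand}
\kappa x^*=b_1+\frac1{1+y^*},\qquad \kappa y^*=b_2+\frac1{1+x^*}.
\end{equation}
\end{proposition}

\begin{proof}
Let $(x,y)$ be a pure equilibrium. By \eqref{eq:supp}, $x,y\ge1/(2+3c)$. Suppose that $d=x-y\ge1$. In the difference of the inequalities $\partial^-J_1(x,y)\le0$ and $\partial^+J_2(y,x)\ge0$, the terms $(x+y)\partial^-M(d)$ cancel. This leaves
\[
2M(d)-1+cd\le\frac d{(1+x)(1+y)}<1 .
\]
Thus $d<2$. Concavity, $M(1)\ge2/3$ and $M(2)=1$ give $2M(d)-1\ge(2d-1)/3\ge d/3$. Therefore
\[
3\ge(1+3c)(1+x)(1+y)\ge(1+3c)(2+3y)\ge(1+3c)\Big(2+\frac3{2+3c}\Big)>\frac72,
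\]
which is absurd. By symmetry $|d|<1$, so the first order conditions are \eqref{eq:cand}. Lemma~\ref{lem:alg}, with $P_i=\kappa+b_i$, gives the unique solution.
\end{proof}

This candidate is the profile computed in \cite{CD}. Write $A=1+x^*$, $B=1+y^*$ and $s=\kappa\tau$, with $\tau$ from Lemma~\ref{lem:alg}. Since $2/9\le b_1b_2\le1/4$, the quantity $P_1P_2/\kappa=\kappa+1+b_1b_2/\kappa$ increases with $c$ and exceeds $2$. Hence $s$, $A=(1+b_1/\kappa)s$ and $B=(1+b_2/\kappa)s$ decrease with $c$. By \eqref{eq:cand}, $\kappa x^*$ and $\kappa y^*$ increase with $c$. We also obtain
\begin{equation}\label{eq:bounds}
\begin{gathered}
1<s<\tfrac{1+\sqrt3}2,\qquad \tau<\tfrac32s,\qquad A,B<3,\qquad \tfrac23<\kappa x^*,\kappa y^*<\tfrac53,\\
\kappa AB=\frac s{s-1}>3.7,\qquad d^*:=x^*-y^*=\frac{(1-2\bar\xi)\tau}3\in(-0.7,0.7).
\end{gathered}
\end{equation}
The losses from deviating are
\[
R_1(x)=J_1(x,y^*)-J_1(x^*,y^*),\qquad R_2(y)=J_2(y,x^*)-J_2(y^*,x^*).
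\]
Their signs are governed by two explicit functions of $c$ and $\bar\xi$:
\[
\Gamma_1=cB^2\big(2b_1y^*+\tfrac23y^{*2}+\kappa x^{*2}\big),\qquad
\Gamma_2=cA^2\big(2b_2x^*+\tfrac23x^{*2}+\kappa y^{*2}\big).
\]

\begin{lemma}\label{lem:R}
Let $x\ge0$, $t=x-x^*$ and $d=x-y^*$.
\begin{enumerate}
\item[(a)] If $d\le1$, then $R_1(x)\ge\kappa t^2/2$.
\item[(b)] If $1\le d\le2$, then $R_1(x)\ge\big(\frac\kappa2-\frac5{18}\cdot\frac{4+d}6\big)t^2>0$.
\item[(c)] We always have $R_1(x)\le\frac c2\big(x-\frac1{cB}\big)^2+\frac{\Gamma_1-1}{2cB^2}$, with equality if $d\ge2$.
\end{enumerate}
The symmetric statements hold for $R_2$.
\end{lemma}

\begin{proof}
By \eqref{eq:JQ} and \eqref{eq:cand}, $R_1(x)=\kappa t^2/2-(x+y^*)Q_1(d)$, which gives (a).

For (b), convexity and $Q_1(2)=\bar\xi/3$ give $Q_1(d)\le\bar\xi(d-1)/3$. Since $t=(d-1)+(1-d^*)$, we have $t^2\ge4(d-1)(1-d^*)$. Also,
\[
1-d^*=1-\tfrac\tau3+\tfrac23\bar\xi\tau\ge\bar\xi\big(1+\tfrac\tau3\big),\qquad
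B\le s+\tfrac23\tau\le\tfrac53\big(1+\tfrac\tau3\big).
\]
The last inequality holds because $s+\tau/9<7s/6<5/3$. Together these bounds give $2BQ_1(d)\le\frac5{18}t^2$. Finally, $(x+y^*)/(2B)=1-(2-d)/(2B)\le(4+d)/6$.

For (c), replace $L_1(x,y^*)$ by its upper bound $y^*$ from \eqref{eq:L}. Then subtract $J_1(x^*,y^*)=-\kappa x^{*2}/2+b_2y^*-y^{*2}/3-1/B$ and complete the square.
\end{proof}

\begin{proposition}\label{prop:cstar}
The equation $\min(\Gamma_1,\Gamma_2)=1$ has a unique solution $c^*=c^*(\bar\xi)>0$, and $1/25<c^*<2/9$. The candidate is an MLF-NE if and only if $c\ge c^*$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:R}, $R_i\ge0$ everywhere if and only if $\Gamma_i\ge1$. Write
\[
\Gamma_1=\frac c{\kappa^4}\,(\kappa+\kappa y^*)^2\Big[2b_1\kappa(\kappa y^*)+\tfrac23(\kappa y^*)^2+\kappa(\kappa x^*)^2\Big].
\]
All three factors increase strictly on $0<c\le2/9$, and $\Gamma_1\to0$ as $c\to0$.

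For $c\ge2/9$, put $w=c/\kappa\in[1/4,1)$. By \eqref{eq:bounds}, $B>2-w$. Using $\kappa x^*B=1+b_1B$, $\kappa y^*>2/3$ and $b_1\ge1/3$, we get
\[
\Gamma_1\ge w\Big[\tfrac49B^3+\big(1+\tfrac B3\big)^2\Big]\ge\frac{4w(2-w)^3+w(5-w)^2}9>1 .
\]
The last step holds because the log-concave functions $w(2-w)^3$ and $w(5-w)^2$ are at least $1$ and $5.6$, respectively, at both ends of $[1/4,1]$. So $\Gamma_1$ crosses $1$ exactly once, at a point below $2/9$. The same holds for $\Gamma_2$, and $c^*$ is the larger crossing point.

At $c=1/25$ we have $A+B=(2+1/\kappa)s<4.7$. Hence $AB<5.53$ and $x^{*2}+y^{*2}<(2.7^2+0.7^2)/2=3.89$. Since $d^*$ has the sign of $b_1-b_2$, we also have $b_1y^*+b_2x^*\le(x^*+y^*)/2<1.35$. Thus
\[
\sqrt{\Gamma_1\Gamma_2}\le cAB\Big[b_1y^*+b_2x^*+\big(\tfrac13+\tfrac\kappa2\big)(x^{*2}+y^{*2})\Big]
<\frac{5.53\,(1.35+0.69\cdot3.89)}{25}<1,
\]
and so $c^*>1/25$.
\end{proof}

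\begin{theorem}\label{thm:threshold}
Take the baseline parameters and any $\mu_0$.
\begin{enumerate}
\item[(i)] If $c\ge c^*(\bar\xi)$, then $(x^*,y^*)$ is the unique MLF-NE, pure or mixed.
\item[(ii)] If $c<c^*(\bar\xi)$, then mixed MLF-NE exist, but none is pure.
\end{enumerate}
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:exist}, \ref{prop:cand} and~\ref{prop:cstar}, only uniqueness among mixed strategies remains. Let $c\ge c^*$, so that $R_1,R_2\ge0$. Let $(X,Y)$ be a mixed MLF-NE, and put $\delta_1=a_1-1/B$ and $\delta_2=a_2-1/A$. As in Rosen's argument for concave games \cite{Ro}, we add the optimality conditions of the two equilibria. The zero-sum terms $L_i$ cancel, and we obtain
\begin{equation}\label{eq:sum}
\E R_1(X)+\E R_2(Y)+[\Phi_1(x^*)-v_1]+[\Phi_2(y^*)-v_2]=\delta_1\E(X-x^*)+\delta_2\E(Y-y^*).
\end{equation}
All four terms on the left are nonnegative.

\medskip\noindent\textbf{Case 1: $\delta_1,\delta_2\le0$.}
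Jensen's inequality gives $\E X\ge x^*$ and $\E Y\ge y^*$, so all four terms vanish. By Lemma~\ref{lem:R}, the only value other than $x^*$ that $X$ can take is $\hat x=1/(cB)$, and this requires $\hat x>y^*+2$. If that value had probability $p>0$, then
\[
\Phi_2'(y^*)=p\Big(cy^*-1-\frac1{1+\hat x}\Big)<0,
\]
because $cy^*<c\hat x<1$. This contradicts $\Phi_2(y^*)=v_2$. Hence $X=x^*$, and likewise $Y=y^*$.

\medskip\noindent\textbf{Case 2: some $\delta_i$ is positive.}
By symmetry, assume $\delta_1>0$. Then \eqref{eq:supp} gives $K_1\subset(x^*,\infty)$. Put
\[
y_0=\min K_2,\qquad B_0=1+y_0,\qquad u=\E(y^*-Y)^+ .
\]
We have $0<\delta_1\le u/(BB_0)$, and hence $0<u\le y^*-y_0$. For $x>x^*$, define
\[
\psi(x)=\frac1A-\frac1{1+x}=\frac{x-x^*}{A(1+x)},\qquad W(x)=\partial^+J_2(y_0,x).
\]
Then $\delta_2=-\E\psi(X)$, and optimality of $y_0$ gives $\E W(X)\ge0$. By \eqref{eq:der} and \eqref{eq:L},
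\begin{equation}\label{eq:W}
W(x)\le\kappa y_0-b_2-\frac1{1+x}\le\psi(x)-\kappa u,\qquad
W(x)\le cy_0-1\quad\text{if }x>y^*+2 .
\end{equation}
For $x\le y^*+2$ we have $1/(1+x)>1/5$. Thus $W\le\kappa y_0-8/15$ in both ranges, and $\kappa y_0>1/2$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:BB}
\kappa BB_0\ge\big(\sqrt{\kappa y^*}+\sqrt{\kappa y_0}\big)^2>\tfrac76+\tfrac2{\sqrt3}>\frac1{0.44}.
\end{equation}

Lemma~\ref{lem:R}(a) gives $\E R_2(Y)\ge\kappa u^2/2$. Therefore \eqref{eq:sum} and $\E W(X)\ge0$ imply $\E F(X)\le0$, where
\[
F(x)=R_1(x)+\frac\kappa2u^2-u\Big[\frac{x-x^*}{BB_0}+\psi(x)+7W(x)\Big].
\]
We reach a contradiction by showing that $F>0$ on $K_1$. Let $x\in K_1$, $t=x-x^*>0$ and $d=x-y^*$. By \eqref{eq:W} and \eqref{eq:BB},
\[
\frac{F(x)}\kappa\ge\frac{R_1(x)}\kappa-gtu+\frac{15}2u^2,\qquad g=0.44+\frac8{\kappa A(1+x)} .
\]
So $F(x)>0$ whenever $g^2<30R_1(x)/(\kappa t^2)$. We distinguish three ranges.

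If $d\le1$, then $\kappa A(1+x)\ge\kappa A^2\ge4\kappa x^*>8/3$. Hence $g^2<3.44^2<15$, which suffices by Lemma~\ref{lem:R}(a).

If $1\le d\le2$, we use $c>1/25$, which gives $\kappa>0.7$. Lemma~\ref{lem:R}(b) and \eqref{eq:bounds} yield
\[
\frac{30R_1(x)}{\kappa t^2}\ge7-2d,\qquad g^2\le\Big(0.44+\frac8{3.7+1.3d}\Big)^2 .
\]
The last expression is convex in $d$. It is less than $5$ at $d=1$ and less than $3$ at $d=2$, so it is less than $7-2d$ throughout.

If $d>2$, then $x>2$, and \eqref{eq:supp} gives $cx\le\max(a_1,a_2)\le1$. Thus $1/25<c<1/2$, and $w=c/\kappa\in(1/18,3/7)$. Moreover, $x^*,y_0>1/(2\kappa)>3/7$. So $1/A$, $a_1$, $a_2$ and $cx$ are all less than $0.7$. Using $R_1\ge0$, the last bound in \eqref{eq:W}, and \eqref{eq:BB}, we get
\[
\frac{F(x)}u\ge7(1-cy^*)-\frac x{BB_0}-\frac1A\ge7\Big(1-\frac53w\Big)-\frac{0.308}w-0.7 .
\]
The right side is concave in $w$. It exceeds $0.1$ at $w=1/18$ and $0.5$ at $w=3/7$, so it is positive. This excludes Case 2.
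\end{proof}

\subsection{Multi-Leader-Follower Nash Equilibrium for Small Costs}

We return to general parameters, fix all of them except $c$, and take an arbitrary mixed MLF-NE. There are again three stages.
\begin{enumerate}
\item We show that the two supports interlace, with gaps of bounded length.
\item We deduce an approximate indifference equation and solve it.
\item We determine the scale of the solution from the top of the supports.
\end{enumerate}
Below, $c$ is sufficiently small. Constants, including those implicit in $O(\cdot)$, do not depend on $c$, on the equilibrium, or on the points considered. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$, and $f\sim g$ if $f/g\to1$. Note that $a_i\le1/\epsilon$. Set
\begin{gather*}
\sigma=\rho_1+\rho_2,\qquad\theta_i=\rho_i/\sigma,\qquad h_i=\max K_i,\\
S_j(x)=\PP(U_j>x),\qquad T_j(x)=\E\min(U_j,x),\qquad p_j(x)=\PP(x-D\le U_j\le x),\\
G_i(x)=\rho_iS_j(x)+a_i-cx .
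\end{gather*}
Away from the rival's support, $G_i=-\Phi_i'$ is the marginal gain from advertising.

\begin{lemma}\label{lem:gap}
There are positive constants $C_1,C_2,C_3$ such that, for every $z\in K_i$:
\begin{enumerate}
\item[(a)] $0\le zp_j(z)\le C_1(G_i(z)+cD)$;
\item[(b)] if $K_j\cap(z,z+C_2)=\emptyset$, then $G_i(z)=O(c)$ and $h_i\le z+C_3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m_0=\min_iM_i(0)>0$ and $z_0=4D/m_0$. If $z\ge z_0$, we compare $z$ with $z-2D$. By \eqref{eq:L}, the difference $L_i(z,y)-L_i(z-2D,y)$ is at least $0$ for $y<z-D$. It is at least $\rho_i(m_0z-2D)$ for $z-D\le y\le z$, and at least $-2D\rho_i$ for $y>z$. Hence
\[
0\ge\Phi_i(z)-\Phi_i(z-2D)\ge\tfrac12\rho_im_0\,zp_j(z)-2D(G_i(z)+cD).
\]
If $z<z_0$, then $a_i\ge(1-S_j(z))/(z_0+\epsilon)$. So $G_i(z)\ge\min\{\rho_i,1/(z_0+\epsilon)\}-cz_0$ is bounded away from zero, while $zp_j(z)\le z_0$. This proves (a).

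For (b), take $r=\sigma C_1+1$ and $C_2=r+D$. Under the hypothesis, \eqref{eq:L} and (a) give
\[
0\le\Phi_i(z+r)-\Phi_i(z)\le\sigma zp_j(z)-rG_i(z)+\tfrac c2r^2\le-G_i(z)+O(c).
\]
Together with (a), this shows $G_i(z)=O(c)$. Applying (a) at $h_i$ gives $-cD\le G_i(h_i)\le G_i(z)-c(h_i-z)$, so $h_i-z$ is bounded.
\end{proof}

Let $l=\min(K_1\cup K_2)$, $\ell=l+1$ and $C_4=C_2+C_3$. Choose labels $\{k,k'\}=\{1,2\}$ with $h_k\ge h_{k'}$, and write $h=h_{k'}$.

\begin{proposition}\label{prop:ode}
We have
\begin{gather}
\ell=O(c^{-1/2}),\qquad\min K_i=\ell+O(1),\qquad v_i=-\rho_i\ell+O(1),\label{eq:bottom}\\
h_k=\frac{a_k}c+O(1),\qquad\rho_{k'}\E U_{k'}+\rho_k\ell=\frac{a_k^2}{2c}+O(1),\label{eq:top}\\
\text{either}\quad h\ge h_k-C_4\quad\text{or}\quad G_{k'}(h)=O(c).\label{eq:dich}
\end{gather}
For $\ell\le x\le h-C_4$, and for $\ell\le x\le h$ when $i=k'$,
\begin{align}
S_j(x)&=\big(1+O(1/\ell)\big)\Big(\frac\ell x\Big)^{\theta_i}-\frac{a_i}{\rho_i}+\frac{cx}{\sigma+\rho_i},\label{eq:S}\\
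T_j(x)&=\big(1+O(1/\ell)\big)\frac x{\theta_j}\Big(\frac\ell x\Big)^{\theta_i}-\frac{\theta_i}{\theta_j}\ell-\frac{a_ix}{\rho_i}+\frac{cx^2}{2(\sigma+\rho_i)}.\label{eq:T}
\end{align}
Formula \eqref{eq:S} holds as an upper bound for every $x\ge\ell$.
\end{proposition}

\begin{proof}
\textbf{1. Comparison with a contest.} Replacing $M_i$ by the indicator of $[0,\infty)$ turns $\Phi_i$ into
\[
\Psi_i(x)=\rho_j\E[U_j;U_j\le x]-\rho_ixS_j(x)-a_ix+\tfrac c2x^2=\rho_jT_j(x)-\sigma xS_j(x)-a_ix+\tfrac c2x^2 .
\]
For $x\ge D$, \eqref{eq:L} gives $v_i\le\Phi_i(x-D)\le\Psi_i(x)+(\rho_i+a_i)D$. For $x<D$, we have $\Psi_i(x)\ge-(\rho_i+a_i)D$ and $v_i\le\Phi_i(0)\le\rho_jD$. Hence
\begin{equation}\label{eq:lower}
\Psi_i(x)\ge v_i-C\qquad(x\ge0).
\end{equation}
For $z\in K_i$, \eqref{eq:L} and Lemma~\ref{lem:gap}(a) give $\Psi_i(z)\le\Phi_i(z)+\sigma zp_j(z)\le v_i+C$. The function
\[
\Psi_i(x)+(\rho_i+a_i)x=\E[\rho_jU_j+\rho_ix;\,U_j\le x]+\tfrac c2x^2
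\]
is nondecreasing. Therefore
\begin{equation}\label{eq:upper}
\Psi_i(x)\le v_i+C(1+z-x)\qquad(0\le x\le z,\ z\in K_i).
\end{equation}

\textbf{2. The endpoints.} Lemma~\ref{lem:gap}(b) applies at $h_k$, where $G_k(h_k)=a_k-ch_k$. This gives the first part of \eqref{eq:top}. Since $l\le h_k$ and $a_i\le1/(l+\epsilon)$, we get $\ell=O(c^{-1/2})$ and $a_i\ell=O(1)$.

If $l\in K_i\setminus K_j$, then $G_i(l)\ge\rho_i-cl$ is bounded away from zero. By Lemma~\ref{lem:gap}(b), $K_j$ meets $(l,l+C_2)$. So both supports start at $\ell+O(1)$. The bounds
\[
-(\rho_i+a_i)\min K_i\le v_i\le\Phi_i\big((l-D)^+\big)\le-\rho_il+\tfrac c2l^2+C
\]
complete the proof of \eqref{eq:bottom}. The second part of \eqref{eq:top} follows from $\Psi_k(h_k)=v_k+O(1)$.

If $K_k$ has a point in $(h,h+C_2)$, Lemma~\ref{lem:gap}(b) at that point gives $h_k\le h+C_4$. Otherwise the lemma applies at $h\in K_{k'}$. This proves \eqref{eq:dich}.

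\textbf{3. Approximate indifference.} Let $\ell\le x\le h-C_4$, and let $z$ be the largest point of $K_1\cup K_2$ in $[0,x]$, say $z\in K_i$. Since $h_i>z+C_3$, Lemma~\ref{lem:gap}(b) provides $z'\in K_j\cap(z,z+C_2)$. Maximality of $z$ gives $z'>x$. Since $h_j>z'+C_3$, there is also a point of $K_i$ in $(z',z'+C_2)$. Thus both supports meet $(x,x+2C_2)$.

By \eqref{eq:bottom}, \eqref{eq:lower} and \eqref{eq:upper}, the function $e_i=-(\Psi_i+\rho_i\ell)/\sigma$ is bounded on $[\ell,h-C_4]$ and bounded above on $[0,\infty)$. For $i=k'$ it is bounded on $[\ell,h]$, because we can also take $z=h$ in \eqref{eq:upper}.

\textbf{4. Integration.} The function $T_j$ is Lipschitz, with right derivative $S_j$. Define
\[
V(x)=T_j(x)+\frac{\theta_i}{\theta_j}\ell+\frac{a_ix}{\rho_i}-\frac{cx^2}{2(\sigma+\rho_i)} .
\]
Substitution gives $x\,\partial^+V-\theta_jV=e_i$. Since $l\le T_j(\ell)\le\ell$, we have $V(\ell)=\ell/\theta_j+O(1)$. Integrating,
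\[
V(x)=\Big(\frac x\ell\Big)^{\theta_j}\Big[V(\ell)+\ell^{\theta_j}\int_\ell^xe_i(t)\,t^{-1-\theta_j}\,dt\Big].
\]
On the stated ranges the bracket is $\ell/\theta_j+O(1)$, and it is at most $\ell/\theta_j+C$ for all $x\ge\ell$. This gives \eqref{eq:T}. The claims about \eqref{eq:S} follow from $\partial^+V=(\theta_jV+e_i)/x$ and $1/x\le\ell^{-1}(\ell/x)^{\theta_i}$.
\end{proof}

\begin{theorem}\label{thm:small}
Fix $\mu_0$ and all parameters except $c$. Label the companies so that $\rho_1\ge\rho_2$, and put
\[
\theta=\frac{\rho_1}{\rho_1+\rho_2},\qquad
\ell_c=\left(\frac{\theta^{1+\theta}}{\rho_1(1+\theta)^{2+\theta}\,c^{\theta}}\right)^{1/(1+2\theta)},\qquad
H_c=\frac\theta{(1+\theta)\,c\,\ell_c}.
\]
For each $c$, choose any mixed MLF-NE. As $c\to0$:
\begin{enumerate}
\item[(i)] $\PP(U_1>t\ell_c)\to t^{-(1-\theta)}$ and $\PP(U_2>t\ell_c)\to t^{-\theta}$ for every $t\ge1$;
\item[(ii)] $\min K_i\sim\ell_c$ and $\max K_i\sim H_c$ for $i=1,2$;
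\item[(iii)] $\E J_i(U_i,U_j)\sim-\rho_i\ell_c$ for $i=1,2$;
\item[(iv)] $\E U_2\sim cH_c^2/(2\rho_2)$. Moreover, $\E U_1\sim\E U_2$ if $\rho_1=\rho_2$, and $\E U_1\sim\rho_1(1+\theta)^2\ell_c^2/\theta^2$ if $\rho_1>\rho_2$.
\end{enumerate}
In particular, no pure MLF-NE exists for sufficiently small $c$.
\end{theorem}

\begin{proof}
\textbf{1. Separation of scales.} The upper bound in \eqref{eq:S} gives $S_j(\Lambda\ell)\le C\Lambda^{-\theta_i}+C\Lambda\sqrt c$ for $\Lambda\ge1$. This is at most $1/2$ for a large fixed $\Lambda$ and small $c$. Hence $a_i\ge1/(2\Lambda\ell+2\epsilon)$, and so $a_i\asymp1/\ell$.

Put $H=a_1/c$ and $\omega=(\ell/H)^\theta$. If $H\ge\ell$, the same upper bound and $S_2(H)\ge0$ give
\begin{equation}\label{eq:omega}
(1+C/\ell)\,\omega\ge\frac{a_1}{\rho_1(1+\theta)} .
\end{equation}
If $\ell$ were bounded along a sequence $c\to0$, then $H\to\infty$ and $\omega\to0$ while $a_1\asymp1$, contradicting \eqref{eq:omega}. Thus $\ell\to\infty$.

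By \eqref{eq:top}, $\ell=O(a_k^2/c)=O(H/\ell)$. So $H/\ell\to\infty$, and \eqref{eq:omega} holds for all small $c$. Either alternative in \eqref{eq:dich} gives $h\ge\min(a_1,a_2)/c-C$. Hence $h_1\asymp h_2\asymp H$.

We can now apply \eqref{eq:S} at $x=t\ell$ for any fixed $t\ge1$. Since $\ell/(U_j+\epsilon)$ is uniformly bounded, we obtain
\begin{equation}\label{eq:pareto}
S_j(t\ell)\to t^{-\theta_i},\qquad
\ell a_i\to\int_1^\infty\theta_it^{-2-\theta_i}\,dt=\frac{\theta_i}{1+\theta_i}.
\end{equation}

\textbf{2. The upper endpoints.} We claim that we may take $k=1$, and that $h_1\sim h_2\sim H$.

If $\rho_1=\rho_2$, then $a_1\sim a_2$, so the preceding bounds give $h_1\sim h_2\sim H$. The theorem is symmetric in this case, so we may relabel to have $k=1$.

If $\rho_1>\rho_2$, then \eqref{eq:omega} gives
\[
\ell(\ell/H)^{\theta_2}=\ell\omega\,(H/\ell)^{\theta_1-\theta_2}\to\infty .
\]
Hence, for $j=1$ and $x\asymp H$, the first terms of \eqref{eq:S} and \eqref{eq:T} dominate the others. In particular, $\E U_1\ge T_1(h-C_4)$ is of larger order than $H/\ell\asymp a_2^2/c$. By \eqref{eq:top}, this excludes $k=2$. So $k'=2$, and \eqref{eq:S} applies to $S_1(h)$. It gives $\ell G_2(h)=\rho_2\ell S_1(h)+O(1)\to\infty$. Since $c\ell\to0$, the second alternative in \eqref{eq:dich} fails. The claim follows.

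\textbf{3. The constants.} The function $T_j$ is concave and nondecreasing, with $T_j(0)=0$. For $x=h-C_4\sim H$, it follows that
\[
T_j(x)\le\E U_j=T_j(h_1)\le(h_1/x)\,T_j(x).
\]
Thus $\E U_j\sim T_j(x)$. We have $a_1=O(\omega)$ by \eqref{eq:omega}, and $\ell/H=o(\omega)$. Dividing \eqref{eq:top} by $H$ and inserting \eqref{eq:T} gives
\[
(1+o(1))\,\sigma\omega=a_1\Big[\frac12+\frac{\rho_2}{\rho_1}-\frac{\rho_2}{2(\sigma+\rho_1)}\Big]=\frac{\sigma a_1}{\rho_1(1+\theta)} .
\]
Together with \eqref{eq:pareto}, this reads
\[
\Big(\frac{(1+\theta)c\ell^2}\theta\Big)^\theta\sim\frac\theta{\rho_1(1+\theta)^2\ell}.
\]
Therefore $\ell\sim\ell_c$ and $H\sim H_c$. Parts (i)--(iii) follow from \eqref{eq:pareto}, Step 2 and \eqref{eq:bottom}.

Since $\ell/H=o(\omega)=o(a_1)$, \eqref{eq:top} gives $\rho_2\E U_2\sim a_1^2/(2c)=cH^2/2$. If $\rho_1=\rho_2$, then \eqref{eq:T} gives $\E U_1\sim\E U_2$. If $\rho_1>\rho_2$, it gives $\E U_1\sim\ell/(\theta\omega)\sim\rho_1(1+\theta)^2\ell^2/\theta^2$. This proves (iv).
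\end{proof}

\section{Numerical Examples}\label{sec:num}

We evaluate the formulas at the baseline parameters. These values are illustrations, and the proofs do not use them. Solving $\min(\Gamma_1,\Gamma_2)=1$ gives
\[
c^*(1/2)\approx0.052,\qquad c^*(0)=c^*(1)\approx0.067 .
\]
The cost $c=0.01$, which appears in the experiments of \cite{CD}, is below the threshold for every $\mu_0$. For $\bar\xi=1/2$, the candidate is $x^*=y^*\approx1.364$, and each company has cost about $-0.99$. A company that deviates to $1/(cB)\approx42.3$ takes the whole market and lowers its cost to about $-8.0$.

\section{Comparison of the Two Equilibrium Notions}\label{sec:comp}

In the NE, Lemma~\ref{lem:alg} and \eqref{eq:ne} give $d=u_1-u_2=\sigma(\theta-m)\tau$, with $\tau>1/c$. If $d\ge D$, then $m=1$, which makes $d$ negative. The case $d\le-D$ is excluded in the same way. Hence $|d|<D$ and $m=\theta+O(c)$. With $\bar\rho=\rho_1\rho_2/\sigma$, it follows that $u_i\sim\bar\rho/c$ as $c\to0$. The first three terms of \eqref{eq:major} have a bounded sum, so each cost is asymptotic to $\bar\rho^2/(2c)$.

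For the baseline parameters, the leading terms as $c\to0$ are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
 & NE & every mixed MLF-NE\\
\hline
Smallest advertising level & $1/(2c)$ & $(4/243)^{1/4}\,c^{-1/4}$\\
Mean advertising level & $1/(2c)$ & $(\sqrt3/4)\,c^{-1/2}$\\
Largest advertising level & $1/(2c)$ & $(3/4)^{1/4}\,c^{-3/4}$\\
Expected cost & $1/(8c)$ & $-(4/243)^{1/4}\,c^{-1/4}$\\
\hline
\end{tabular}
\end{center}
The experiments in \cite{CD} suggest that anticipation lowers both advertising and costs. Theorem~\ref{thm:small} proves this for any fixed parameters once $c$ is small enough. However, equilibrium advertising diverges as $c\to0$, whereas the candidate \eqref{eq:cand} stays bounded.

The realized market shares also differ. By Theorem~\ref{thm:small}(i) and independence, $\PP(|U_1-U_2|\le D)\to0$ and $\PP(U_1>U_2)\to\theta$. The expected share of Product 1 therefore tends to $\theta$ under both notions. In the NE the companies divide the market in that proportion. In an MLF-NE, with probability tending to one, a single company serves all consumers.

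Finally, \cite{CD} observes that the initially weaker company can become the market leader in an MLF-NE. At the baseline candidate,
\[
M(d^*)-\frac12=\frac{(2\bar\xi-1)(3-2\tau)}{18}.
\]
By Lemma~\ref{lem:alg}, $\tau>3/2$ exactly when $c<c^\dagger$, where $c^\dagger$ is the positive root of
\[
c\,(3c+4-\bar\xi)(3c+3+\bar\xi)=4 .
\]
At $c=2/9$ the left side is at most $\frac29(25/6)^2<4$, so $c^\dagger>2/9>c^*$. For $\bar\xi\ne1/2$, a pure MLF-NE that reverses the market leadership thus exists exactly on the nonempty interval $c^*\le c<c^\dagger$.

\section{Conclusion}

For the baseline parameters, a single cost threshold decides whether the advertising duopoly has a pure leader-follower equilibrium, and such an equilibrium is unique among mixed strategies. For arbitrary parameters, cheap advertising forces the companies to randomize, and all equilibria have the same Pareto limit. We have not determined whether the mixed equilibrium is unique at a fixed $c<c^*$, or whether pure existence is governed by a single threshold outside the baseline case.

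\end{document}
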